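# An ODE method for distributed forward–backward equilibrium seeking in non-monotone stochastic games with affine shared constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed preconditioned forward–backward algorithm for stochastic generalized Nash equilibrium problems with compact convex local sets and affine shared constraints. It is run with one sample of bounded second moment per iteration, a small common primal step, and constant dual steps. Franci and Grammatico asked about this regime for restricted cocoercive games. We analyze it without monotonicity.

Our main result holds for every Lipschitz pseudogradient and for slowly decreasing, square-summable primal steps: almost surely, the decisions track the centralized projected dynamics on the coupled feasible set. For inequality constraints with a Slater point, this is true for all admissible dual steps. With equality constraints, it is true under Robinson's condition once the constraints are multiplied by a large enough fixed gain, and a gain condition cannot be dropped.

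Under the same conditions on the constraints, the algorithm finds an $\varepsilon$-stationary point of a weakly convex, possibly nonsmooth, potential with $O(\varepsilon^{-4})$ samples. An example shows that the decisions can converge while the multipliers do not.

**Keywords.** Stochastic generalized Nash equilibrium problems, non-monotone games, stochastic approximation.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), agents are coupled through their costs and through shared constraints [1]. Its variational equilibria are the rest points of the projected pseudogradient dynamics on the collective feasible set. The agents cannot run these dynamics directly, because the projection requires everybody's data.

Yi and Pavel [2] removed this obstacle with a preconditioned forward–backward (FB) splitting, in which each agent keeps a copy of the multiplier and communicates with its neighbors. Franci and Grammatico [3] extended it to stochastic GNEPs (SGNEPs), using increasing batches of samples. They conjectured that, under restricted cocoercivity, one sample per iteration suffices when the primal step vanishes and the dual steps stay constant [3, Conjecture 1]. Later work covers merely monotone games [4, 5], partial-decision information [6] and sample complexity [7].

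Monotonicity enters the splitting theory because convergence is proved for the whole primal–dual sequence. The centralized dynamics converge in many more games, such as nonconvex potential games and variationally stable games [8]. This leads to a broader question: *does the distributed algorithm inherit the behavior of the centralized dynamics, whatever the game?*

We answer this question in the step size regime proposed in [3]. Under the standing assumptions of Section 3, our contributions are the following.

- For every Lipschitz pseudogradient and square-summable primal steps, the decisions almost surely track the centralized dynamics (Theorem 1). Inequality constraints need no tuning to the costs. Equality constraints need a sufficiently large fixed gain. The result extends to partial-decision information (Remark 2).
- Under the same conditions on the constraints, in games with a weakly convex potential, the stationarity residual vanishes almost surely for square-summable steps. With a suitable constant step, $O(\varepsilon^{-4})$ iterations give accuracy $\varepsilon$ (Theorem 2).
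- A two-player game shows that the multipliers need not converge, and that the tracking theorem fails for equality constraints with a small gain (Proposition 2).

To our knowledge, the ODE method [9] has not previously been established for this algorithm. In the closest distributed results, either every agent projects onto the common constraint set [10], or a distributed projection scheme runs on a faster time scale [11]. The usual two-time-scale argument does not apply here: when the decisions are frozen at an infeasible point, the multipliers diverge. Stochastic potential games with shared constraints are treated in [12] by best responses that keep the profile feasible.

The exponent $4$ is known for centralized methods. It is attained by the projected subgradient method [13], by a smoothed augmented Lagrangian method for smooth problems on polyhedra [14], which builds on [15], and, up to logarithms, by a penalty method [16]. It is optimal for smooth unconstrained problems [17]. The new point in Theorem 2 is that the unmodified distributed iteration attains it, with nonsmooth potentials and nonpolyhedral local sets. For one agent, this iteration is the stochastic Condat–Vũ method [18, 19]. A recent nonconvex analysis of a related method [20] assumes bounded iterates and lets the dual step tend to infinity.

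Our proofs borrow three ideas. Slater points are used to bound multipliers in [21, 22]. Extrapolation in the dual update is known to act as an augmented Lagrangian term [23]. Moving averages of the iterates appear as algorithmic variables in [15] and as comparison points in [24].

## 2 Notation and preliminaries

Standing Assumptions are always in force, and other hypotheses are stated where needed. We write $\|v\|_M^2=\langle Mv,v\rangle$ and $\Delta v^k=v^{k+1}-v^k$. Inequalities between vectors are componentwise. The function $\iota_{\mathcal X}$ equals $0$ on $\mathcal X$ and $+\infty$ elsewhere.

**Definition 1.** Let $(S_t)_{t\ge0}$ be a continuous semiflow on a compact set $\mathcal X$. A continuous curve $y:[0,\infty)\to\mathcal X$ is an *asymptotic pseudotrajectory* if, for every $T>0$,
$$\lim_{t\to\infty}\ \sup_{0\le r\le T}\|y(t+r)-S_r(y(t))\|=0 .$$

The limit set $\Lambda$ of such a curve is internally chain transitive. In particular, it is compact and connected, $S_t(\Lambda)=\Lambda$ for all $t\geq0$, and it lies in every attractor whose basin it meets [9, Section 5].

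## 3 Stochastic generalized Nash equilibrium problems

### 3.1 Problem formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i$ and has cost $\mathbb E[f_i(x,\xi)]+g_i(x_i)$. Let $\Omega=\prod_i\Omega_i$ and $g(x)=\sum_ig_i(x_i)$. The pseudogradient is $\mathbb F(x)=\operatorname{col}(\mathbb E[\nabla_{x_i}f_i(x,\xi)])_i$.

**Standing Assumption 1 (Local costs).** Each $g_i$ is convex, has nonempty compact convex domain $\Omega_i$, and is Lipschitz on $\Omega_i$. The mapping $\mathbb F$ is measurable and bounded on $\Omega$. We set $D=\operatorname{diam}\Omega$.

There are $m$ shared constraints, with data $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$. The rows in a set $\mathcal E$ are equalities and the others are inequalities. The setting of [3] is $\mathcal E=\varnothing$. The multiplier cone, its polar, and the collective feasible set are
$$\mathcal K=\{\lambda\in\mathbb R^m:\lambda_r\ge0\text{ for }r\notin\mathcal E\},\qquad \mathcal K^\circ=\{v\le 0: v_r=0\text{ for }r\in\mathcal E\},$$
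$$\mathcal X=\{x\in\Omega:Ax-b\in\mathcal K^\circ\}.$$

**Standing Assumption 2 (Constraint qualification).** There is $s>0$ such that, whenever $\|v\|\le s$, some $u\in\Omega$ satisfies $Au-b-v\in\mathcal K^\circ$.

This is Robinson's condition [25]. For $\mathcal E=\varnothing$, it is equivalent to the existence of a Slater point $x^{\rm s}\in\Omega$ with $Ax^{\rm s}<b$.

Let $\mathrm{SOL}$ be the set of $x^*\in\mathcal X$ such that
$$\langle\mathbb F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathcal X.\tag{1}$$
When each cost is convex in the agent's own variable, these points are the variational equilibria (v-SGNE). We need that convexity only for this interpretation.

The centralized dynamics are
$$\dot y\in-\mathbb F(y)-\partial(g+\iota_{\mathcal X})(y).\tag{2}$$
For Lipschitz $\mathbb F$, they define a continuous semiflow $S_t$ on $\mathcal X$ with absolutely continuous trajectories [26, Chapter III]. Its rest points form $\mathrm{SOL}$.

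### 3.2 Stochastic preconditioned forward–backward algorithm

**Standing Assumption 3 (Graph connectivity).** The agents exchange multipliers over a connected undirected graph with weights $w_{i,j}\geq0$, Laplacian $L$, weighted degrees $d_i$, and $d^*=\max_id_i$.

> **Algorithm 1.** Initialization: $x_i^0\in\Omega_i$ and $z_i^0=\lambda_i^0=0\in\mathbb R^m$. At iteration $k$, agent $i$ computes
> $$\begin{aligned}
> x_i^{k+1}&=\operatorname{prox}_{\alpha_kg_i}\big[x_i^k-\alpha_k(\hat F_i^k+A_i^\top\lambda_i^k)\big],\\
> z_i^{k+1}&=z_i^k-\nu_i\textstyle\sum_jw_{i,j}(\lambda_i^k-\lambda_j^k),\\
> \lambda_i^{k+1}&=\operatorname{proj}_{\mathcal K}\Big[\lambda_i^k+\sigma_i\big(A_i(2x_i^{k+1}-x_i^k)-b_i\big)\\
> &\qquad+\sigma_i\textstyle\sum_jw_{i,j}\big(2(z_i^{k+1}-z_j^{k+1})-(z_i^k-z_j^k)-(\lambda_i^k-\lambda_j^k)\big)\Big].
> \end{aligned}$$

This is the expansion of the operator iteration in [3]. With one sample, $\hat F_i^k=\nabla_{x_i}f_i(x^k,\xi_i^k)$. Let $\mathcal F_k$ denote the history before $\hat F^k$ is drawn.

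**Standing Assumption 4 (Second moments).** There is a constant $B$ with $\mathbb E[\|\hat F^k\|^2|\mathcal F_k]\le B^2$ a.s. for all $k$.

Let $\mathbf A=\operatorname{diag}(A_i)$, $\mathbf b=\operatorname{col}(b_i)$, $\mathbf L=L\otimes I_m$, $\nu=\operatorname{diag}(\nu_iI_m)$ and $\sigma=\operatorname{diag}(\sigma_iI_m)$. The preconditioner and its dual block are
$$\Phi(\alpha)=\begin{bmatrix}\alpha^{-1}I&0&-\mathbf A^\top\\0&\nu^{-1}&-\mathbf L\\-\mathbf A&-\mathbf L&\sigma^{-1}\end{bmatrix},\qquad\Psi=\begin{bmatrix}\nu^{-1}&-\mathbf L\\-\mathbf L&\sigma^{-1}\end{bmatrix}.$$

**Standing Assumption 5 (Step sizes).** For some $\gamma>d^*$, $\bar\alpha>0$ and $\delta\ge0$,
$$\Phi(2\bar\alpha)\succeq\gamma I,\qquad0<\alpha_0\le\bar\alpha,\qquad0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le\delta .$$

If $\nu_i,\sigma_i<(\gamma+2d_i)^{-1}$, the first condition holds for all small $\bar\alpha$. The last holds with $\delta=0$ for constant steps, and with $\delta=1/c$ for $\alpha_k=c(k+k_0)^{-a}$, $0<a\le1$, $k_0\ge1$. It implies that $t_k:=\sum_{j<k}\alpha_j\to\infty$. None of these conditions involves the costs.

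We use two kinds of constants, both of which may change from line to line.

- A *network constant* $\Gamma$ depends only on $N,m,L,\nu,\sigma,\gamma$.
- A constant $C$ may also depend on the game, the constraints, $B,\bar\alpha,\delta$, and the constant $\ell$ below. It does not depend on $k$, the sample path, or the particular sequence $(\alpha_k)$.

## 4 Convergence analysis without monotonicity

The next assumption refers to a constant $\ell>0$ specified in each theorem, and to a network constant $\Gamma_0$ fixed in the proofs.

**Assumption 1 (Inequalities or sufficient gain).** One of the following holds:

- (a) $\mathcal E=\varnothing$;
- (b) $s^2\ge\Gamma_0(\ell+\delta)D^2$.

**Remark 1.** Condition (b) can always be arranged. Multiplying all $(A_i,b_i)$ by a common gain multiplies $s$ by that gain and changes neither $\mathcal X$ nor $\Gamma_0$. For $\alpha_k=c(k+k_0)^{-a}$, choose first $c$, then the gain, and then $k_0$ large enough for Standing Assumption 5.

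**Theorem 1.** Let $\mathbb F$ be $\ell$-Lipschitz on $\Omega$ and let Assumption 1 hold. Suppose that $\sum_k\alpha_k^2<\infty$ and that $\mathbb E[\hat F^k|\mathcal F_k]-\mathbb F(x^k)\to0$ a.s. Then, a.s., for every $T>0$,
$$\lim_{p\to\infty}\ \max_{k:\ t_p\le t_k\le t_p+T}\big\|x^k-S_{t_k-t_p}(\operatorname{proj}_{\mathcal X}x^p)\big\|=0.\tag{3}$$
In particular, $\operatorname{dist}(x^k,\mathcal X)\to0$, and the cluster points of $(x^k)$ form an internally chain transitive set of (2).

*Proof.* See Appendix D. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, the following hold a.s.

1. If a cluster point of $(x^k)$ lies in the basin of an attractor of (2), then $x^k$ approaches that attractor. In particular, if $x^*$ is globally asymptotically stable for (2), then $x^k\to x^*$.
2. Suppose that $\langle\mathbb F(x),x-x^*\rangle+g(x)-g(x^*)\ge0$ for all $x\in\mathcal X$ and $x^*\in\mathrm{SOL}$, strictly if $x\notin\mathrm{SOL}$. Then $\operatorname{dist}(x^k,\mathrm{SOL})\to0$. This condition holds if $\mathbb F$ is cocoercive on pairs in $\mathcal X\times\mathrm{SOL}$.

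*Proof.* See Appendix D. ∎

The condition in part 2 is variational stability [8]. It is required only on $\mathcal X$, although the iterates may leave that set. For restricted cocoercive games that satisfy our hypotheses, part 2 gives the conclusion of [3, Conjecture 1] in the form of convergence to the equilibrium set.

Case (a) rests on an estimate that holds for arbitrary inputs $\hat F^k$. Define
$$a_k=1+\|\hat F^k\|,\qquad M_k=\max_{0\le p<k}\frac1{k-p}\sum_{j=p}^{k-1}a_j,\qquad q_k=\|\operatorname{col}(z^k,\lambda^k)\|_\Psi .$$

**Proposition 1.** Let $\mathcal E=\varnothing$. On every sample path and for all $k\ge1$,
$$q_k+\frac{\operatorname{dist}(x^k,\mathcal X)}{\sqrt{\alpha_k}}\le CM_k+\frac C{\sqrt{\alpha_0}}\,\mathbf 1_{\{k\le C/\alpha_0\}} .$$
Moreover, $\mathbb E[M_k^2]\le C$.

*Proof.* See Appendix C. ∎

**Remark 2 (Partial-decision information).** Suppose that each agent $i$ keeps an estimate in $\Omega_j$ of each $x_j$, $j\neq i$. It updates this estimate by averaging it with those of its neighbors, where agent $j$ reports the true $x_j^k$. It then samples its gradient at its estimates. By connectivity, the estimation errors obey a stable linear recursion driven by $\Delta x^k$. Lemma 5 gives $\Delta x^k\to0$ without any condition on the mean of $\hat F^k$. Hence, for Lipschitz $\mathbb F$, the bias vanishes as Theorem 1 requires.

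## 5 Stochastic potential games

**Assumption 2 (Weakly convex potential).** There are $P:\Omega\to\mathbb R$ and $\ell>0$ such that
$$P(u)\ge P(x)+\langle\mathbb F(x),u-x\rangle-\tfrac\ell2\|u-x\|^2\quad\text{for all }x,u\in\Omega.\tag{4}$$

This holds for every exact potential game with an $\ell$-Lipschitz pseudogradient. In this section $\mathbb F$ need not be continuous. It may be a bounded selection of subgradients of a nonsmooth potential.

As in [13], we measure stationarity by the gradient of the Moreau envelope:
$$\hat x=\operatorname*{argmin}_{u\in\mathcal X}\{P(u)+g(u)+\ell\|u-x\|^2\},\qquad\operatorname{res}(x)=2\ell\|x-\hat x\|.$$
The residual is continuous and is at least $2\ell\operatorname{dist}(x,\mathcal X)$. Its zeros are the stationary points of $P+g+\iota_{\mathcal X}$. If $\mathbb F=\nabla P$, they form $\mathrm{SOL}$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathbb E[\hat F^k|\mathcal F_k]=\mathbb F(x^k)$. Then, for all $K\ge1$,
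$$\sum_{k<K}\alpha_k\,\mathbb E[\operatorname{res}(x^k)^2]\le C\Big(1+\sum_{k<K}\alpha_k^2\Big).\tag{5}$$
Moreover:

1. For $\alpha_k\equiv\bar\alpha/\sqrt K$, we have $\frac1K\sum_{k<K}\mathbb E[\operatorname{res}(x^k)^2]\le C/\sqrt K$.
2. If $\sum_k\alpha_k^2<\infty$, then $\operatorname{res}(x^k)\to0$ a.s. If there are finitely many stationary points, $x^k$ converges a.s. to one of them.

*Proof.* See Appendix E. ∎

By part 1, a uniformly chosen iterate has expected residual at most $\varepsilon$ after $O(\varepsilon^{-4})$ samples, proximal steps and communication rounds per agent.

## 6 Case study: a two-player game

Let $N=2$, $\Omega_i=[-1,1]$, $g_i=\iota_{\Omega_i}$ and $f_i(x)=-x_i-\kappa x_1x_2$. Take $A_i=1$, $b_i=0$, $w_{1,2}=1$, $\nu_i=\sigma_i=\frac14$ and $\gamma=\frac32$. We use exact gradients and start from $x_1^0=x_2^0$. The game has the potential $-x_1-x_2-\kappa x_1x_2$ and is not monotone on $\Omega$.

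**Proposition 2.** Let $\sum_k\alpha_k^2<\infty$ and $\frac14+\delta<\kappa<1$.

1. With the constraint $x_1+x_2\le0$, $x^k$ converges to the unique v-SGNE $0$, but $\lambda^k$ does not converge.
2. With the constraint $x_1+x_2=0$, the point $0$ is globally exponentially stable for (2), but $|x_1^k+x_2^k|=2$ for infinitely many $k$.

*Proof.* See Appendix F. ∎

Part 1 shows that Theorems 1 and 2 cannot be obtained from convergence of the primal–dual sequence. In part 2 we have $s=2$, $D^2=8$ and $\ell=\kappa$, so a condition of the form (b) cannot be omitted.

## 7 An open problem

Assumption 1(b) is only a sufficient condition. We do not know the exact gain threshold of a given game with equality constraints. We also do not know whether, above that threshold, the multipliers of a general Lipschitz game are bounded in mean square.

## 8 Conclusion

With slowly vanishing primal steps and constant dual steps, the distributed FB algorithm tracks the centralized projected dynamics of a Lipschitz game. Under our standing assumptions, this needs nothing further for inequality constraints and a sufficient fixed gain for equality constraints. Convergence can then be established by studying (2), which contains no multipliers, network or noise.

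## Appendix A: Energy estimates

Write $\omega^k=\operatorname{col}(x^k,z^k,\lambda^k)$, $\Phi_k=\Phi(\alpha_k)$ and $\bar\lambda^k=\frac1N\sum_i\lambda_i^k\in\mathcal K$. The optimality conditions of the updates give $g'\in\partial g(x^{k+1})$ and $\mu\in(\mathcal K^\circ)^N$, with $\langle\mu,\lambda^{k+1}\rangle=0$, such that
$$-\Phi_k\Delta\omega^k=\begin{bmatrix}\hat F^k+g'+\mathbf A^\top\lambda^{k+1}\\\mathbf L\lambda^{k+1}\\\mathbf b+\mathbf L\lambda^k+\mu-\mathbf Ax^{k+1}-\mathbf Lz^{k+1}\end{bmatrix}.\tag{6}$$

All $z^k$ lie in $Z=\nu\operatorname{range}(\mathbf L)$, and $\mathbf L$ maps $Z$ bijectively onto $\operatorname{range}(\mathbf L)$. So there is an affine map $u\mapsto\zeta(u)\in Z$ with
$$\mathbf Au-\mathbf b+\mathbf L\zeta(u)=\tfrac1N\mathbf 1\otimes(Au-b).\tag{7}$$
For $u\in\Omega$, define
$$e(u)=\operatorname{col}(u,\zeta(u),0),\qquad H_k(u)=\tfrac{\alpha_k}2\|\omega^k-e(u)\|_{\Phi_k}^2,\qquad\mathcal D_k=\|\Delta x^k\|^2+\alpha_k\|\Delta\lambda^k\|^2 .$$
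For $\omega=\operatorname{col}(x,z,\lambda)$, Standing Assumption 5 gives
$$\frac{\|x\|^2}{2\alpha_k}+\gamma\|\omega\|^2\le\|\omega\|_{\Phi_k}^2\le\frac{2\|x\|^2}{\alpha_k}+2\|\operatorname{col}(z,\lambda)\|_\Psi^2 .\tag{8}$$
Consequently,
$$\tfrac14\|x^k-u\|^2\le H_k(u)\le\|x^k-u\|^2+2\alpha_kq_k^2+C\alpha_k,\qquad\alpha_kq_k^2\le C(\alpha_k+H_k(u)).\tag{9}$$

**Lemma 1.** Let $\pi^k=\sum_i\sigma_i^{-1}\lambda_i^k-2A(x^k-x^0)$.

1. If $x\in\Omega$ and $Ax-b-v\in\mathcal K^\circ$, then $\operatorname{dist}(x,\mathcal X)\le D\|v\|/s$.
2. $Ax^k-b-\Delta\pi^k\in\mathcal K^\circ$.
3. $q_{k+1}\le\Gamma(\|\lambda^k\|+\|\lambda^{k+1}\|)+C$.
4. For all $u\in\Omega$,
$$\langle\lambda^k,\mathbf A(x^{k+1}-u)\rangle\le-\alpha_k^{-1}\langle\Delta x^k,x^{k+1}-u\rangle+Ca_k\|x^{k+1}-u\|.$$
In particular, $\|\Delta x^k\|\le C\alpha_k(a_k+\|\lambda^k\|)$.

*Proof.* For part 1 with $v\ne0$, apply Standing Assumption 2 to $-sv/\|v\|$ to get $u$. Then $(sx+\|v\|u)/(s+\|v\|)\in\mathcal X$.

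The last row of (6) reads
$$\sigma^{-1}\Delta\lambda^k+\mu=\mathbf A(2x^{k+1}-x^k)-\mathbf b+\mathbf Lz^{k+1}-\mathbf L\nu\mathbf L\lambda^k-\mathbf L\lambda^k .$$
Summing over the agents gives part 2. Since $\mu\le0$, the same identity bounds the norm of the positive part of $\mathbf Lz^{k+1}$ by $\Gamma(\|\lambda^k\|+\|\lambda^{k+1}\|)+C$. The entries of $\mathbf Lz^{k+1}$ sum to zero and $z^{k+1}\in Z$, so part 3 follows.

Part 4 follows from the first row of (6) and the Lipschitz continuity of $g$. For its last claim, take $u=x^k$. ∎

**Lemma 2.** Let $c_0=\frac12(1-d^*/\gamma)$ and $c_1=c_0\min\{\frac14,\gamma\}$. For $u\in\Omega$,
$$\begin{aligned}\tfrac12\|\omega^{k+1}-e(u)\|_{\Phi_k}^2+c_0\|\Delta\omega^k\|_{\Phi_k}^2\le{}&\tfrac12\|\omega^k-e(u)\|_{\Phi_k}^2+\langle\hat F^k,u-x^{k+1}\rangle\\&+g(u)-g(x^{k+1})+\langle\bar\lambda^{k+1},Au-b\rangle .\end{aligned}\tag{10}$$
If also $u'\in\Omega$ and $\|u'-u\|\le C\alpha_k$, then, with $R_k=C\alpha_k^2(a_k^2+q_{k+1})$,
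$$\begin{aligned}H_{k+1}(u')+c_1\mathcal D_k\le{}&H_k(u)+\langle u-x^k,u'-u\rangle+R_k\\&+\alpha_k\big[\langle\hat F^k,u-x^k\rangle+g(u)-g(x^k)+\langle\bar\lambda^{k+1},Au-b\rangle\big].\end{aligned}\tag{11}$$
The term $\langle\bar\lambda^{k+1},Au-b\rangle$ is nonpositive when $u\in\mathcal X$.

*Proof.* Take the inner product of (6) with $\omega^{k+1}-e(u)$. By (7), the right side becomes
$$\langle\hat F^k+g',x^{k+1}-u\rangle+\langle\mathbf L\lambda^k,\lambda^{k+1}\rangle-\langle\bar\lambda^{k+1},Au-b\rangle .$$
Since $0\preceq\mathbf L\preceq2d^*I$,
$$-\langle\mathbf L\lambda^k,\lambda^{k+1}\rangle\le\tfrac14\|\Delta\lambda^k\|_{\mathbf L}^2\le\tfrac{d^*}2\|\Delta\lambda^k\|^2.\tag{12}$$
The three-point identity and the convexity of $g$ now give (10).

Next, write $H_k(u)=\frac12\|x^k-u\|^2+\alpha_kG(\omega^k-e(u))$, where
$$G(\omega)=\tfrac12\|\operatorname{col}(z,\lambda)\|_\Psi^2-\langle\lambda,\mathbf Ax\rangle\ge-\|x\|^2/(4\bar\alpha).$$
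Multiply (10) by $\alpha_k$ and make three replacements.

- Replacing $\alpha_k$ by $\alpha_{k+1}$ in the first term costs at most $C(\alpha_k-\alpha_{k+1})\le C\alpha_k^2$.
- Replacing $u$ by $u'$ in that term costs at most $\langle u-x^k,u'-u\rangle+C\alpha_k\|\Delta x^k\|+C\alpha_k^2(1+q_{k+1})$.
- Replacing $x^{k+1}$ by $x^k$ on the right costs at most $C\alpha_ka_k\|\Delta x^k\|$.

By (8), $\alpha_k\|\Delta\omega^k\|_{\Phi_k}^2\ge\frac12\|\Delta x^k\|^2+\gamma\alpha_k\|\Delta\lambda^k\|^2$. Young's inequality absorbs the terms linear in $\|\Delta x^k\|$ and gives (11). ∎

The next lemma bounds the multipliers by the movement of the decisions. Its leading constant improves with the gain.

**Lemma 3.** There is a network constant $\Gamma_1$ such that
$$\tfrac12q_{k+1}^2+\frac s{\Gamma_1}q_{k+1}\le\tfrac12q_k^2+\frac D{\alpha_k}\|\Delta x^k\|+Ca_k.\tag{13}$$
Moreover, for $p<r$,
$$\sum_{k=p}^{r-1}\alpha_k^2q_{k+1}^2\le\Gamma\frac{D^2}{s^2}\sum_{k=p}^{r-1}\mathcal D_k+C\alpha_p^2q_p^3+C\sum_{k=p}^{r-1}\alpha_k^2a_k^2.\tag{14}$$

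*Proof.* Let $\varrho=\|\operatorname{col}(\Delta z^k,\Delta\lambda^k)\|_\Psi$. Take the inner product of the last two rows of (6) with $\operatorname{col}(z^{k+1},\lambda^{k+1})$. By (12) and $\Psi\succeq\gamma I$,
$$\tfrac12q_{k+1}^2+c_0\varrho^2\le\tfrac12q_k^2+\langle\lambda^{k+1},\mathbf A(2x^{k+1}-x^k)-\mathbf b\rangle .$$
Standing Assumption 2 gives $u\in\Omega$ with $\langle\bar\lambda^k,Au-b\rangle\le-s\|\bar\lambda^k\|$. The last inner product is at most
$$C\varrho+\langle\lambda^k,\mathbf A\Delta x^k\rangle+\langle\lambda^k,\mathbf A(x^{k+1}-u)\rangle+\langle\lambda^k,\mathbf Au-\mathbf b\rangle .$$
By Lemma 1(4), the two middle terms sum to at most $D\|\Delta x^k\|/\alpha_k+Ca_k$. By (7) and $\mathbf L\lambda^k=-\nu^{-1}\Delta z^k$, the last term is at most $-s\|\bar\lambda^k\|+C\varrho$.

Connectivity gives $\|\lambda^k-\mathbf 1\otimes\bar\lambda^k\|\le C\varrho$. Lemma 1(3) then yields $q_{k+1}\le\Gamma_1\|\bar\lambda^k\|+C(1+\varrho)$. Since $C\varrho\le c_0\varrho^2+C'$ and $a_k\geq1$, (13) follows.

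Multiply (13) by $\alpha_k^2q_{k+1}$ and use $\frac12q_{k+1}(q_{k+1}^2-q_k^2)\ge\frac13(q_{k+1}^3-q_k^3)$. With $\alpha_{k+1}\le\alpha_k$ and Young's inequality, we get
$$\tfrac13\big(\alpha_{k+1}^2q_{k+1}^3-\alpha_k^2q_k^3\big)+\frac s{2\Gamma_1}\alpha_k^2q_{k+1}^2\le\frac{\Gamma_1D^2}s\|\Delta x^k\|^2+C\alpha_k^2a_k^2 .$$
Summation gives (14). ∎

## Appendix B: Sequences of random variables

In this appendix, $\sum_k\alpha_k^2<\infty$. Let $\tilde a_k=a_k-\mathbb E[a_k|\mathcal F_k]$, so that $a_k\le1+B+\tilde a_k$. By Standing Assumption 4, a.s. $\sum_k\alpha_k^2a_k^2<\infty$, and the $L^2$-bounded martingale $\sum_k\alpha_k\tilde a_k$ converges.

**Lemma 4.** Suppose that $y_k,\upsilon_k\ge0$ satisfy, a.s.,
$$y_{k+1}\le y_k+C\alpha_ka_k+\upsilon_k,\qquad\sum_k\upsilon_k<\infty,\qquad\sum_k\alpha_k\min\{y_k,1\}^2<\infty .$$
Then $y_k\to0$ a.s.

*Proof.* We have $y_r\le y_p+C'(t_r-t_p)+o(1)$ as $p\to\infty$, uniformly in $r\ge p$. Suppose that $y_r\ge3c$ infinitely often, with $0<c\le1$. For each large such $r$, we get $y_p\ge c$ whenever $0\le t_r-t_p\le c/C'$. Every tail of the last series is then at least $c^3/(2C')$, a contradiction. ∎

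**Lemma 5.** Almost surely, $\sup_k\alpha_kq_k^2<\infty$ and $\Delta x^k\to0$.

*Proof.* Fix $u\in\mathcal X$. From (10) and the first replacement in the proof of Lemma 2,
$$H_{k+1}(u)+\tfrac{c_0}2\|\Delta x^k\|^2\le H_k(u)+C\alpha_ka_k .$$
Add (13) multiplied by $\alpha_k^{3/2}$, and use $D\sqrt{\alpha_k}\|\Delta x^k\|\le\frac{c_0}2\|\Delta x^k\|^2+C\alpha_k$. For $Y_k=H_k(u)+\frac12\alpha_k^{3/2}q_k^2$, this gives
$$Y_{k+1}\le Y_k+\alpha_k\big(C'a_k-s\Gamma_1^{-1}\sqrt{\alpha_k}\,q_{k+1}\big).$$
By (9), $Y_{k+1}\le C(1+\alpha_kq_{k+1}^2)$. Hence there is a level $\bar Y$ such that $Y_{k+1}>\bar Y$ implies $Y_{k+1}\le Y_k+C'\alpha_k\tilde a_k$. Summing from the last visit to $[0,\bar Y]$, or from $0$ if there is none, shows that $(Y_k)$ is a.s. bounded. The claims follow from (9) and Lemma 1(4). ∎

## Appendix C: Proof of Proposition 1

Let $\rho_k(u)=\|\omega^k-e(u)\|_{\Phi_k}$ and $\eta_k=\min_{u\in\mathcal X}\rho_k(u)$. By (8), $1+\eta_k$ and $1+q_k+\operatorname{dist}(x^k,\mathcal X)/\sqrt{\alpha_k}$ are within a factor $C$ of each other. Also, $\|\lambda^k\|\le C\eta_k$.

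Passing from $\Phi_k$ to $\Phi_{k+1}$ adds at most $\delta D\|x^{k+1}-u\|$ to the squared norm of $\omega^{k+1}-e(u)$. So (10) gives
$$\rho_{k+1}(u)^2\le\rho_k(u)^2+Ca_k\|x^{k+1}-u\|+2\langle\bar\lambda^{k+1},Au-b\rangle.\tag{15}$$
We have $\|x^{k+1}-u\|\le\min\{D,\sqrt{2\alpha_k}\,\rho_{k+1}(u)\}$. Therefore, for $u\in\mathcal X$,
$$\rho_{k+1}(u)\le\rho_k(u)+C\sqrt{\alpha_k}\,a_k,\qquad\rho_{k+1}(u)^2\le\rho_k(u)^2+Ca_k.\tag{16}$$
The same two inequalities hold for $\eta_k$.

In Steps 1 and 2, fix $p<r$ and set $\epsilon=\sqrt{\alpha_p}$, $W=\sum_{j=p}^{r-1}a_j\ge r-p$ and $E=\eta_p+\epsilon W$.

*Step 1: the sum of the multipliers.* Let $u$ attain $\eta_p$. Put $\theta=\min\{1,\epsilon E\}$ and $u_\theta=(1-\theta)u+\theta x^{\rm s}\in\mathcal X$. Then $Au_\theta-b\le-(\theta/C)\mathbf 1$ and
$$\rho_p(u_\theta)\le\eta_p+C\theta/\epsilon\le CE .$$
By (16), $\|x^j-u_\theta\|\le\min\{D,C\epsilon E\}\le C\theta$ for $p\le j\le r$. Sum (15) at $u_\theta$, use $\lambda^j\ge0$, and divide by $\theta$:
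$$\sum_{j=p+1}^r\|\lambda^j\|\le C\Big(\frac{\eta_p^2}\theta+\frac\theta{\epsilon^2}+W\Big)\le C\Big(\eta_p^2+\frac{\eta_p}\epsilon+W\Big).\tag{17}$$

*Step 2: the sum of the $\eta_j$.* Let $n_j=\lceil\alpha_j^{-1/2}\rceil$. If $0\le j-l\le n_j$, then $\alpha_j^{-1}\le\alpha_l^{-1}+\delta(\alpha_j^{-1/2}+1)$. Hence
$$\alpha_l\le C\alpha_j,\qquad n_j\le C\alpha_l^{-1/2}.\tag{18}$$
At most $C/\epsilon$ indices $j\in(p,r]$ satisfy $j-n_j<p$. By (16), their $\eta_j$ sum to at most $CE/\epsilon=C(\eta_p/\epsilon+W)$.

For any other $j$, let $\bar x$ be the mean of $x^{j-n_j},\dots,x^{j-1}$. Since $\pi^l\ge-C\mathbf 1$ for all $l$, Lemma 1(1)–(2) gives $\operatorname{dist}(\bar x,\mathcal X)\le C(1+\|\lambda^j\|)/n_j$. Bound $\|x^j-\bar x\|$ by Lemma 1(4) and (18), and bound $q_j$ by Lemma 1(3). This gives
$$\eta_j\le C(1+\|\lambda^{j-1}\|+\|\lambda^j\|)+C\sqrt{\alpha_j}\sum_{l=j-n_j}^{j-1}(a_l+\|\lambda^l\|).$$
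By (18), each $l$ occurs in at most $C\alpha_l^{-1/2}$ of these sums, each time with weight at most $C\sqrt{\alpha_l}$. Summing over $j$ and using (17) and $\|\lambda^p\|\le C\eta_p/\epsilon$, we obtain a constant $C_1$ with
$$\sum_{j=p+1}^r\eta_j\le C_1\Big(\eta_p^2+\frac{\eta_p}\epsilon+W\Big).\tag{19}$$

*Step 3: the pointwise bound.* Fix $k\ge1$. Let $p$ be the largest index in $\{1,\dots,k\}$ with $\eta_p\le2C_1M_k$, and let $p=0$ if there is none. If $p=k$, we are done.

Otherwise, take $r=k$. The left side of (19) exceeds $2C_1M_k(k-p)\ge2C_1W$, so $W\le\eta_p^2+\eta_p/\epsilon$. If $\epsilon\eta_p\le1$, then $\epsilon W\le2\eta_p$. If $\epsilon\eta_p>1$, then $W\le2\eta_p^2$. In either case, (16) gives $\eta_k\le C\eta_p$.

For $p\ge1$, this is at most $CM_k$. For $p=0$, the bound $\eta_0\le C/\sqrt{\alpha_0}$ gives both $\eta_k\le C/\sqrt{\alpha_0}$ and $k\le W\le C/\alpha_0$.

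*Step 4: the second moment.* Let $\tilde a_j=a_j-\mathbb E[a_j|\mathcal F_j]$. Apply Doob's inequality to the martingale with these increments started at $\max\{0,k-2^{i+1}\}$. It shows that the maximum of $|\sum_{j=p}^{k-1}\tilde a_j|$ over $2^i\le k-p<2^{i+1}$ has $L^2$ norm at most $C2^{i/2}$. Thus $\mathbb E[M_k^2]^{1/2}\le1+B+C\sum_{i\ge0}2^{-i/2}$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* A solution of (2) satisfies, for almost every $t$,
$$\langle\mathbb F(y)+\dot y,y-x\rangle+g(y)-g(x)\le0\quad\text{for all }x\in\mathcal X.\tag{20}$$
Taking $x=y(t')$ with $t'\uparrow t$ gives $\|\dot y\|\le C$. Comparing two solutions shows that $S_t$ is $e^{\ell t}$-Lipschitz.

Let $\epsilon_k=\hat F^k-\mathbb E[\hat F^k|\mathcal F_k]$. The martingales $\sum_k\alpha_k\epsilon_k$ and $\sum_k\alpha_k\langle\epsilon_k,x^k\rangle$ converge a.s. Fix a sample path on which they converge, the bias vanishes, and the conclusions of Appendix B hold. Below, $O(\cdot)$ and $o(1)$ refer to $p\to\infty$ and may depend on the path and on $T$. Put $h_k=\min_{u\in\mathcal X}H_k(u)$. This sequence is bounded by (9) and Lemma 5.

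*Step 1: comparison with the flow.* Fix $T$, let $u^p$ attain $h_p$, and let $y(t)=S_{t-t_p}(u^p)$. Put $\beta=\alpha_p^{1/4}$. For large $p$, split the indices $k\ge p$ into consecutive blocks $I$ whose durations $T_I=\sum_{k\in I}\alpha_k$ lie in $[\beta,2\beta]$.

Interpolate $y$ affinely between the end times of the blocks, and let $u^k\in\mathcal X$ be the value at $t_k$. Then $\|u^k-y(t_k)\|\le C\beta$. On block $I$ we have $\Delta u^k=\alpha_kv_I$, where $v_I$ is the mean of $\dot y$ over the block. Define
$$B_k=\alpha_k\big[\langle\mathbb F(u^k)+v_I,u^k-x^k\rangle+g(u^k)-g(x^k)\big],\qquad k\in I .$$
Let $\bar u$ be the value of $y$ at the start of the block, and let $\bar x=T_I^{-1}\sum_{k\in I}\alpha_kx^k$. By Lipschitz continuity and Jensen's inequality,
$$\sum_{k\in I}B_k\le T_I\big[\langle\mathbb F(\bar u)+v_I,\bar u-\bar x\rangle+g(\bar u)-g(\bar x)\big]+C\beta^2 .$$
Averaging (20) over the block, with $x=\operatorname{proj}_{\mathcal X}\bar x$, bounds the bracket by $C\beta+C\operatorname{dist}(\bar x,\mathcal X)$. By Lemma 1(1)–(2) and summation by parts,
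$$T_I\operatorname{dist}(\bar x,\mathcal X)\le C\Big\|\sum_{k\in I}\alpha_k\Delta\pi^k\Big\|=O(\sqrt{\alpha_p})=O(\beta^2).$$
Here we used $\|\pi^k\|=O(\alpha_k^{-1/2})$, from Lemma 5. We also used $\alpha_k/\alpha_{k+1}\le1+\delta\alpha_k$, which shows that the step varies by a factor at most $e^{2\delta\beta}$ over a block.

Let $r\geq p$ with $t_r-t_p\le T$. There are at most $T/\beta$ complete blocks before $r$, and an incomplete block contributes $O(\beta)$. Thus $\sum_{k=p}^{r-1}B_k\le O(\beta)$.

Now sum (11) with $u=u^k$ and $u'=u^{k+1}$. The sequence $(u^k)$ has variation at most $CT$ on this window, so summation by parts gives $\sum_k\alpha_k\langle\epsilon_k,u^k-x^k\rangle=o(1)$. The bias terms and $\sum_kR_k$ are also $o(1)$. All these bounds are uniform in $r$. Finally, by (9),
$$\langle\mathbb F(x^k)-\mathbb F(u^k),u^k-x^k\rangle\le4\ell H_k(u^k).$$
The discrete Gronwall inequality gives, uniformly for $0\le t_r-t_p\le T$,
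$$H_r(u^r)+c_1\sum_{k=p}^{r-1}\mathcal D_k\le e^{4\ell T}h_p+o(1).\tag{21}$$

*Step 2: $h_k\to0$ in case (a).* Put $y_k=\sqrt{\alpha_k}\,\eta_k=\sqrt{2h_k}$. By (16), $y_{k+1}\le y_k+C\alpha_ka_k$. By Proposition 1, $\sum_k\alpha_k\mathbb E[y_k^2]<\infty$. Lemma 4 gives $h_k\to0$ a.s.

*Step 3: $h_k\to0$ in case (b).* Take $T=1/\ell$. For large $r$, let $p$ be the smallest index with $t_r-t_p\le T$. Then $p\to\infty$ and $t_r-t_p\to T$ as $r\to\infty$. Applying (21) from each starting index $k+1\in(p,r]$ gives $h_r\le e^4h_{k+1}+o(1)$. Hence
$$\frac{h_r}\ell\le e^4\sum_{k=p}^{r-1}\alpha_kh_{k+1}+o(1).$$
By Lemma 1(1)–(2), $\operatorname{dist}(x^{k+1},\mathcal X)\le\Gamma(D/s)\|\Delta\lambda^k\|+C\|\Delta x^k\|$. Since $\Delta x^k\to0$, (9) yields
$$h_{k+1}\le\Gamma\frac{D^2}{s^2}\|\Delta\lambda^k\|^2+2\alpha_kq_{k+1}^2+o(1).$$
In (14), the term $\alpha_p^2q_p^3$ is $O(\sqrt{\alpha_p})$. So (14) and (21) give
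$$\sum_{k=p}^{r-1}\alpha_kh_{k+1}\le\Gamma\frac{D^2}{s^2}\sum_{k=p}^{r-1}\mathcal D_k+o(1)\le\Gamma\frac{D^2}{s^2}h_p+o(1).$$
The finite number $\bar h=\limsup_kh_k$ therefore satisfies $\bar h\le\Gamma_2\ell D^2s^{-2}\bar h$ for a network constant $\Gamma_2$. If $\Gamma_0\ge2\Gamma_2$, then $\bar h=0$.

*Step 4: conclusion.* By (9), $\|x^p-u^p\|\to0$, and so $\|\operatorname{proj}_{\mathcal X}x^p-u^p\|\to0$. Now (3) follows from (21), (9) and the Lipschitz continuity of $S_t$. Since $\Delta x^k\to0$, the affine interpolation of $\operatorname{proj}_{\mathcal X}x^k$ at the times $t_k$ is an asymptotic pseudotrajectory. Its limit set is the set of cluster points of $(x^k)$, and the result recalled in Section 2 applies. ∎

*Proof of Corollary 1.* Part 1 follows from Section 2.

For part 2, let $V=\operatorname{dist}(\cdot,\mathrm{SOL})$. Take $x\in\mathcal X\setminus\mathrm{SOL}$ and a nearest $x^*\in\mathrm{SOL}$. By (20), $\|S_t(x)-x^*\|$ is nonincreasing, and it is strictly decreasing for small $t$. So $V(S_1(x))<V(x)$. Since the compact limit set satisfies $S_1(\Lambda)=\Lambda$, the maximum of $V$ on $\Lambda$ must be zero.

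Under cocoercivity with constant $c>0$, the expression in part 2 is at least $c\|\mathbb F(x)-\mathbb F(x^*)\|^2$ plus the left side of (1). If it vanishes, then $\mathbb F(x)=\mathbb F(x^*)$, and $x$ minimizes $\langle\mathbb F(x^*),\cdot\rangle+g$ over $\mathcal X$. Hence $x\in\mathrm{SOL}$. ∎

## Appendix E: Proof of Theorem 2

By (4) and the boundedness of $\mathbb F$, the function $\psi=P+g$ is Lipschitz on $\Omega$, and $\psi+\frac\ell2\|\cdot\|^2$ is convex there. Hence $x\mapsto\hat x$ is $2$-Lipschitz. Set
$$\tau=2(\ell+\delta),\qquad\theta_k=\frac{\tau\alpha_k}{1+\tau\alpha_k},\qquad\theta_{-1}=\theta_0 .$$
Then $0\le\tau\alpha_k-\theta_k\le\tau^2\alpha_k^2$ and $0\le\theta_k^{-1}-\theta_{k-1}^{-1}\le\frac12$.

Fix $w^0\in\mathcal X$ and define the moving average $w^{k+1}=w^k+\theta_k(x^k-w^k)\in\Omega$, which is used only in the analysis. Put
$$\phi_k=\|x^k-w^k\|,\qquad\chi_k=\|w^k-\hat w^k\|,\qquad\Sigma=1+\sum_{k<K}\alpha_k^2,\qquad Q=\mathbb E\sum_{k<K}\alpha_k^2q_{k+1}^2 .$$
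Since $\Omega$ is bounded, each $q_k$ has a deterministic bound, so $Q$ is finite.

*Step 1: the average is nearly feasible.* Let $v^0=0$ and $v^{k+1}=(1-\theta_k)v^k+\theta_k\Delta\pi^k$. By induction and Lemma 1(2), $Aw^k-b-v^k\in\mathcal K^\circ$. Therefore
$$\operatorname{dist}(w^k,\mathcal X)\le C\|v^k\|,\qquad\langle\bar\lambda^{k+1},Aw^k-b\rangle\le\|\bar\lambda^{k+1}\|\|v^k\|.\tag{22}$$
Write $v^k=\theta_{k-1}\pi^k-y^k$. Then $y^0=0$ and
$$y^{k+1}=(1-\theta_k)y^k+\theta_k\big(1-\theta_k^{-1}+\theta_{k-1}^{-1}\big)\theta_{k-1}\pi^k .$$
Convexity of the squared norm gives
$$\frac{\|y^{k+1}\|^2}{\theta_k}\le\frac{\|y^k\|^2}{\theta_{k-1}}-\frac12\|y^k\|^2+\theta_{k-1}^2\|\pi^k\|^2 .$$
Sum this inequality and use $\pi^0=0$ and $\|\pi^k\|\le\Gamma q_k+C$:
$$\mathbb E\sum_{k<K}\|v^k\|^2\le6\,\mathbb E\sum_{k<K}\theta_{k-1}^2\|\pi^k\|^2\le\Gamma\tau^2Q+C\Sigma.\tag{23}$$
Young's inequality then gives
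$$\mathbb E\sum_{k<K}\big(\alpha_k\|\bar\lambda^{k+1}\|\|v^k\|+R_k\big)\le\Gamma\tau Q+C\Sigma.\tag{24}$$
The coefficient of $Q$ has this form because $R_k$ is only linear in $q_{k+1}$, so that $R_k\le\tau\alpha_k^2q_{k+1}^2+C\alpha_k^2a_k^2$.

*Step 2: the iterates stay close to the average.* By weak convexity,
$$\frac{\psi(w^{k+1})-\psi(w^k)}\tau\le\alpha_k\Big[\psi(x^k)-\psi(w^k)+\frac\ell2\phi_k^2\Big]+C\alpha_k^2.\tag{25}$$
Apply (11) with $u=w^k$ and $u'=w^{k+1}$, for which $\langle u-x^k,u'-u\rangle=-\theta_k\phi_k^2$. Take expectations, use (4), and add (25). The terms $\psi(x^k)-\psi(w^k)$ cancel. For $U_k=H_k(w^k)+\psi(w^k)/\tau$, we obtain
$$\mathbb E\big[U_{k+1}-U_k+c_1\mathcal D_k+(\tau-\ell)\alpha_k\phi_k^2\big]\le\mathbb E\big[\alpha_k\|\bar\lambda^{k+1}\|\|v^k\|+R_k\big].$$
Since $U_0-U_K\le C$ and $\tau\geq2\ell$, (24) gives
$$\mathbb E\sum_{k<K}\big(c_1\mathcal D_k+\ell\alpha_k\phi_k^2\big)\le\Gamma\tau Q+C\Sigma.\tag{26}$$

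*Step 3: $Q\le C\Sigma$.* In case (a), this follows from Proposition 1. Its transient term contributes at most $(C/\alpha_0)\cdot\alpha_0^2\cdot(C/\alpha_0)\le C$.

In case (b), combine (26) with (14) for $p=0$, where $q_0=0$. This gives $Q\le\Gamma_3\tau D^2s^{-2}Q+C\Sigma$ for a network constant $\Gamma_3$. Fix $\Gamma_0=\max\{2\Gamma_2,4\Gamma_3\}$. The coefficient of $Q$ on the right is then at most $\frac12$, and the claim follows.

In both cases, the right sides of (23), (24) and (26) are at most $C\Sigma$.

*Step 4: the average is nearly stationary.* Comparing $\hat w^k$ with $\operatorname{proj}_{\mathcal X}w^k$ in its defining minimization, and using (22), gives
$$\psi(\hat w^k)-\psi(w^k)\le-\ell\chi_k^2+C\|v^k\|.$$
Apply (11) with $u=\hat w^k\in\mathcal X$ and $u'=\hat w^{k+1}$, noting that $\|u'-u\|\le2\tau\alpha_k\phi_k$. Again use (4) and add (25). For $U_k'=H_k(\hat w^k)+\psi(w^k)/\tau$,
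$$\begin{aligned}\mathbb E[U'_{k+1}-U'_k]&\le\alpha_k\mathbb E\Big[-\ell\chi_k^2+\tfrac\ell2(\phi_k+\chi_k)^2+\tfrac\ell2\phi_k^2+2\tau\phi_k(\phi_k+\chi_k)+C\|v^k\|\Big]+\mathbb E[R_k]\\&\le\mathbb E\Big[-\tfrac\ell4\alpha_k\chi_k^2+C\alpha_k\phi_k^2+C\alpha_k^2+\|v^k\|^2+R_k\Big].\end{aligned}$$
Summation gives $\mathbb E\sum_{k<K}\alpha_k\chi_k^2\le C\Sigma$. Since $\operatorname{res}(x^k)\le2\ell(\chi_k+3\phi_k)$, we obtain (5), and part 1 follows.

*Step 5: almost sure convergence.* Let $\sum_k\alpha_k^2<\infty$ and $Y_k=H_k(w^k)+\chi_k^2$. By (9) and the bounds above, $\sum_k\alpha_kY_k<\infty$ a.s. By (11), (22) and $|\chi_{k+1}^2-\chi_k^2|\le C\alpha_k$,
$$Y_{k+1}\le Y_k+C\alpha_ka_k+\alpha_k\|\bar\lambda^{k+1}\|\|v^k\|+R_k .$$
The last two terms are a.s. summable by (24). Lemma 4 gives $Y_k\to0$. Hence $\phi_k\to0$, $\chi_k\to0$ and $\operatorname{res}(x^k)\to0$. The final claim follows from $\Delta x^k\to0$. ∎

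## Appendix F: Proof of Proposition 2

By symmetry, $z^k=0$, and both agents have the same decision $x_k$ and multiplier $\lambda_k$. Put $\sigma=\frac14$, $\vartheta=\kappa-\sigma>\delta$ and $p_k=\lambda_k-1-\sigma x_k$. When no projection is active, the iteration is the invertible linear map
$$x_{k+1}=(1+\vartheta\alpha_k)x_k-\alpha_kp_k,\qquad p_{k+1}=p_k+\sigma x_{k+1}.\tag{27}$$
A step that ends at $(x,\lambda)=(0,1)$ has no active projection, so it also starts there. Since $\lambda_0=0$, we have $(x_k,p_k)\ne0$ for all $k$.

Let $J_\alpha(x,p)=\sigma(\alpha^{-1}+\vartheta)x^2-\kappa xp+p^2$. This form is positive definite for small $\alpha$ and is nonincreasing in $\alpha$. Substitution shows that (27) multiplies $J_{\alpha_k}$ by $1+\vartheta\alpha_k$. So, whenever (27) holds and $k$ is large, $J_k=J_{\alpha_k}(x_k,p_k)$ satisfies
$$J_{k+1}\ge(1+\vartheta\alpha_k)J_k>0.\tag{28}$$

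*Part 1.* Both entries of $\mathbb F$ are negative on $\Omega$, so the constraint is active at every v-SGNE. On the segment $\{(t,-t):|t|\le1\}$, the potential equals $\kappa t^2$. Hence $\mathrm{SOL}=\{0\}$, and Theorem 2 gives $x_k\to0$.

Suppose that $\lambda_k$ converges. Since $\sum_k\alpha_k=\infty$, the primal update forces the limit to be $1$. Then $p_k\to0$, and (27) holds for large $k$. By (28), $|x_k|\ge c\sqrt{\alpha_k}$ eventually, for some $c>0$. Since $|\Delta x_k|=o(\alpha_k)$, the sign of $x_k$ is eventually constant. But then $\Delta p_k=\sigma x_{k+1}$ makes $p_k$ diverge, a contradiction.

*Part 2.* On $\mathcal X$, the dynamics (2) are $\dot y=-\kappa y$. Suppose that $|x_k|<1$ for all large $k$. Then (28) holds eventually, and
$$\alpha_{k+1}J_{k+1}\ge\frac{1+\vartheta\alpha_k}{1+\delta\alpha_k}\,\alpha_kJ_k .$$
Since $\vartheta>\delta$ and $\sum_k\alpha_k=\infty$, we get $\alpha_kJ_k\to\infty$. This contradicts Lemma 5. ∎
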